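# Beyond the Spectral Ratio: Controllability Identifies Latent Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Ada-Diffuser rests on a theorem that recovers a hidden context from four consecutive frames, provided a cross-ratio $k$ of transition densities separates contexts. This ratio is independent of the context in two basic cases: when the context affects only the reward and the expert, and when it is an additive wind under Gaussian noise. We ask which contexts invisible to $k$ can still be identified. We prove a nonparametric propagation principle: once the relative effect of the context on *leaving* two frames is identified, so is its relative effect on *reaching* them. The principle can be iterated without lengthening the window. It requires injectivity and a boundedness condition that is automatic for finite contexts and for isotropic Gaussian decoders. For linear plants the iteration is Kalman's controllability recursion, and it is exact. The wind is identifiable for all its admissible dynamics if and only if the closed loop is controllable through an input matrix corrected for the expert's response to the wind. Among nonlinear wind models with ordered noise covariances, the only obstruction is an uncontrolled affine mode.

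## 1 Introduction

A planner trained on demonstrations must separate the effects of actions from the effects of hidden conditions. This is difficult when those conditions persist over time and the demonstrator reacts to them. Feng et al. (2026) address the problem with a latent Markov context and an identification theorem based on four frames. Their Assumption 3 requires a spectral ratio $k$ to distinguish contexts. They interpret its failure as a sign that the context has little influence and need not be modeled.

That interpretation is not correct in general. The expert and the reward cancel from $k$, and so does an additive wind of any strength under Gaussian noise. Changing goals and wind are the two motivating examples of that paper. *When can a context that is invisible to the spectral ratio be identified anyway?*

We use a symmetry that the spectral argument leaves unused. An interior frame enters the likelihood twice, as the end of one transition and as the start of the next. Information about the context can be passed from the second role to the first, repeatedly. How far it spreads is a question of control.

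**Contributions:** (1) We give a nonparametric four-frame identification theorem that applies even when $k$ is independent of the context (Theorem 1). (2) We determine the obstruction for nonlinear plants under additive wind with arbitrary Markov dynamics (Theorem 2). (3) For linear plants we show that our criterion is necessary and sufficient, and equals a Kalman rank condition (Theorem 3). In particular, an expert who sees the wind can make a controllable plant unidentifiable from demonstrations of any length.

## 2 Background and Related Work

*I. Spectral identification.* The ratio $k$ and the four-frame operator factorization are due to Hu and Shum (2012), building on Hu and Schennach (2008). Higgins and Jochmans (2025) give a related four-observation result for finite latent spaces. Hu–Shum and Higgins–Jochmans allow past observations to influence the latent process. We use the absence of such feedback in the model of Feng et al. to go beyond spectral separation. Comparing hidden models through an intertwining operator is classical (Rogers and Pitman, 1981; Ito et al., 1992). Our use of frames with matching successor laws resembles finite dependence in dynamic choice (Arcidiacono and Miller, 2011).

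*II. Structured models.* Finite hidden Markov models are identifiable under rank conditions (Gassiat et al., 2016). Gassiat et al. (2020) treat a continuous hidden signal with unknown additive noise and no plant dynamics. Balsells-Rodas et al. (2024) and Hulsman et al. (2026) identify finitely many switching regimes within analytic Gaussian or exponential families. We allow continuous contexts together with unknown plant dynamics.

*III. Linear systems.* The possibility of exchanging a root of the plant with a root of its disturbance is an old econometric difficulty (Griliches, 1967; Blinder, 1986), and our counterexamples use it. For an $n$-dimensional autoregression with an exogenous hidden component, Geiger et al. (2015, Theorem 3) reduce the transition matrix to at most $\binom{2n}{n}$ candidates under genericity conditions. For plants driven by an expert, we find the exact condition under which the answer is always unique.

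## 3 Latent Identification without Spectral Separation

### 3.1 Contexts Invisible to the Spectral Ratio

A frame $x_t$ is $(s_t,a_t)$, or $(s_t,a_t,r_t)$ if rewards are recorded. The context lies in a standard Borel space $\mathcal C$. All densities refer to fixed $\sigma$-finite measures. A model $\mathcal M=(m,Q,p)$ generates
$$
(x_0,c_1)\sim m,\qquad x_t\sim p(\cdot\mid x_{t-1},c_t),\qquad c_{t+1}\sim Q(c_t,\cdot).
$$
We assume that $Q$ maps densities to densities, that each $m_w=m(w,\cdot)$ is integrable, and that each function $p(y\mid x,\cdot)$ is positive and bounded. Stationarity is not required. In the latent contextual POMDP,
$$
p(x_t\mid x_{t-1},c)=\mathcal T(s_t\mid s_{t-1},a_{t-1},c)\,\pi(a_t\mid s_t,c)\,\mathcal R(r_t\mid s_t,a_t,c),\tag{1}
$$
with the last factor omitted if rewards are not recorded. The spectral ratio is
$$
k(c)=\frac{p(y\mid x,c)\,p(\bar y\mid\bar x,c)}{p(\bar y\mid x,c)\,p(y\mid\bar x,c)}.
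$$

**Proposition 1 (Invisible Contexts).** *Under (1), $k$ does not depend on $\pi$ or $\mathcal R$. If $\mathcal T(\cdot\mid x,c)=\mathcal N(F(x,c),\Sigma)$, and $s,\bar s$ are the states in $y,\bar y$, then*
$$
\log k(c)=(s-\bar s)^\top\Sigma^{-1}\big(F(x,c)-F(\bar x,c)\big).
$$
*Thus $k$ is independent of $c$ when $\mathcal T$ is, and also when $F(x,c)=f(x)+c$.*

### 3.2 Identifiability from Four Frames

On $L^1(\mathcal C)$, let $Q$ act by pushforward, let $D_{x,y}$ be multiplication by $p(y\mid x,\cdot)$, and put $(L_x\mu)(y)=\int D_{x,y}\mu$. The *belief*
$$
b_{w,x}=QD_{w,x}m_w
$$
is the unnormalized density of $c_2$ given $(x_0,x_1)=(w,x)$.

**Assumption 1 (Admissibility).** *The operators $Q$ and $L_x$ are injective. For each $x$, the family $(b_{w,x})_w$ is complete: a function that is integrable with integral zero against every member vanishes almost everywhere.*

> **Assumption justification.** This plays the role of the injectivity assumption of Feng et al. Different context distributions must predict different futures, and varying the past must produce enough different beliefs.

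Suppose two admissible models $\mathcal M,\hat{\mathcal M}$ have the same four-frame density. We mean equality at every point, which is equality of laws for continuous densities on Euclidean or discrete spaces. Then $L_xb_{w,x}=\hat L_x\hat b_{w,x}$. By injectivity, $b_{w,x}\leftrightarrow\hat b_{w,x}$ extends, for each $x$, to a linear bijection between the spans of the beliefs.

**Assumption 2 (Comparability).** *Either all these maps or all their inverses are bounded in $L^1$. The bounds may depend on $x$.*

> **Assumption justification.** One model's beliefs can be read from the other's by a bounded linear probe. This is necessary for the conclusion of Theorem 1, and it is automatic in the following cases.

**Lemma 1.** *Assumption 2 holds if either context space is finite. It also holds if both models have state transitions of the form $\mathcal N(F(x,c),\Sigma)$ with $F(x,\cdot)$ injective, and $\hat\Sigma-\Sigma$ is positive or negative semidefinite. This includes isotropic noise of unknown variance.*

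For two frames $x,x'$, define the *departure ratio* and the *arrival ratio*
$$
\delta^z_{x,x'}(c)=\frac{p(z\mid x,c)}{p(z\mid x',c)},\qquad
\alpha^w_{x,x'}(c)=\frac{p(x\mid w,c)}{p(x'\mid w,c)}.
$$
Changing $z$ or $w$ multiplies these by a spectral ratio.

**Definition 1 (Control Closure).** *Let $\mathcal G^*$ be the smallest $\sigma$-algebra on $\mathcal C$ that contains the Borel null sets, makes every $k$ measurable, and obeys, for all $x,x',z,w$,*
$$
\delta^z_{x,x'}\text{ is measurable}\ \Longrightarrow\ \alpha^w_{x,x'}\text{ is measurable}.\tag{2}
$$
*It is* full *if it contains all Borel sets.*

Two models are *isomorphic* if a measurable bijection $\hat c=h(c)$, defined up to null sets and preserving them, carries $(m,Q,p)$ to $(\hat m,\hat Q,\hat p)$. The posterior of the context given any window then agrees up to $h$.

**Theorem 1 (Identifiability by Propagation).** *Let $\mathcal M,\hat{\mathcal M}$ have the same four-frame density and satisfy Assumptions 1–2. If the control closure of $\mathcal M$ is full, the models are isomorphic.*

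Appendix B.2 contains the proof. The competitor need not satisfy a closure condition or share any functional form with $\mathcal M$. Spectral separation uses only the information in the ratios $k$, before (2) is applied. Theorem 1 allows arbitrarily many applications of (2) with the same four frames.

**Corollary 1.** *An admissible model of the form (1) has full control closure in each of the following cases.*

*(a) $\mathcal T$ does not depend on $c$.*

*(b) Rewards are recorded, $r_t$ is $R(s_t,a_t,c_t)$ plus independent Gaussian noise, and countably many of the functions $R(s,a,\cdot)$ jointly separate contexts. The plant and the expert are arbitrary.*

*(c) Frames are $(s,a)$, the context lies in a subset of $\mathbb R^d$, $\mathcal T=\mathcal N(f(s,a)+c,\Sigma)$, the expert ignores $c$, and $V=\mathbb R^d$ is the only subspace satisfying*
$$
f(s,a)-f(s',a')\in V\ \Longrightarrow\ s-s'\in V.
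$$

For example, (c) holds if the differences $s-s'$ between states that can be driven to a common mean successor span $\mathbb R^d$.

## 4 Latent Wind under an Informed Expert

### 4.1 Nonlinear Plants

We now let the expert react to the wind. A *wind model* has $\mathcal C=\mathbb R^d$ with Lebesgue measure, and
$$
s_t=f(x_{t-1})+c_t+\epsilon_t,\qquad a_t=\kappa(s_t)+Jc_t+\zeta_t.\tag{3}
$$
The noises $\epsilon_t\sim\mathcal N(0,\Sigma)$ and $\zeta_t\sim\mathcal N(0,\Omega)$ are independent and nondegenerate. The Borel functions $f,\kappa$ and the kernel $Q$ are arbitrary. Define the *corrected state*
$$
\xi(s,a)=s+\Sigma J^\top\Omega^{-1}(a-\kappa(s)).
$$
This map is onto, since $\xi(s,\kappa(s))=s$. With $H=\Sigma^{-1}+J^\top\Omega^{-1}J$, as a function of $c$,
$$
p(y\mid x,c)\ \propto\ \exp\!\big(c^\top\Sigma^{-1}(\xi(y)-f(x))-\tfrac12c^\top Hc\big).\tag{4}
$$

**Definition 2 (Hidden Mode).** *A hidden mode is a nonzero matrix $U$ of full row rank such that, for some invertible $\Lambda$ and some vector $u$,*
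$$
Uf(x)=\Lambda U\xi(x)+u\qquad\text{for all }x.
$$

A wind model is *linear Gaussian* if $f,\kappa$ are linear, $(x_0,c_1)$ is centered Gaussian, and $c_{t+1}=\Phi c_t+\eta_t$ with independent centered Gaussian innovations.

**Theorem 2 (The Only Obstruction).** *Fix $(f,\kappa,J,\Sigma,\Omega)$.*

*(i) Suppose there is no hidden mode, and let $(m,Q)$ make the model admissible. Every admissible wind model with the same four-frame density and with $\hat\Sigma-\Sigma$ positive or negative semidefinite is isomorphic to it. If both models are linear Gaussian, the covariance condition can be dropped.*

*(ii) Suppose there is a hidden mode. Then some Gaussian autoregressive wind and some initial law make the model admissible and give it the same law of the entire trajectory as a nonisomorphic admissible wind model with $\hat\Sigma\succeq\Sigma$.*

The proof is given in Appendix B.4.

### 4.2 Linear Plants

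Let $f(s,a)=As+Ba$ with $\operatorname{rank}[A\ B]=d$, and let $\kappa(s)=Ks$. Set
$$
A_*=A+BK,\qquad B_*=B-A_*\Sigma J^\top\Omega^{-1}.
$$
Four frames *identify* a model within a class if every member of the class with the same four-frame density is isomorphic to it.

**Theorem 3 (Identifiability Is Controllability).** *The following are equivalent.*

*(a) $\operatorname{rank}[B_*,\,A_*B_*,\,\dots,\,A_*^{d-1}B_*]=d$.*

*(b) The control closure is full.*

*(c) For every admissible choice of $(m,Q)$, four frames identify the model among all admissible, comparable models, of any functional form.*

*(d) For every admissible linear Gaussian choice of $(m,Q)$, four frames identify the model among all admissible linear Gaussian wind models.*

*If these conditions fail, then for some admissible Gaussian wind no window length suffices. If also $A_*$ is stable, both indistinguishable models can be chosen stable and stationary.*

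The proof is given in Appendix B.5. Condition (a) is Kalman's (1960) test. When $J=0$, it is controllability of the plant $(A,B)$. Steering the state may take $d$ steps, but four frames suffice in every dimension.

## 5 Examples

**An expert can hide the wind.** Consider the following scalar models, with independent noises.

| | Model 1 | Model 2 |
|---|---|---|
| $s_t$ | $\frac14(s_{t-1}+a_{t-1})+c_t+\mathcal N(0,1)$ | $\frac12(s_{t-1}+a_{t-1})+c_t+\mathcal N(0,2)$ |
| $a_t$ | $c_t+\mathcal N(0,1)$ | $\frac12(s_t+c_t)+\mathcal N(0,\frac32)$ |
| $c_{t+1}$ | $\frac34c_t+\mathcal N(0,1)$ | $\frac14c_t+\mathcal N(0,\frac3{16})$ |

Both plants are controllable, but $B_*=0$. This is the construction of Appendix B.4 with $U=\Delta=1$ and $\Lambda=\frac14$, so the stationary state-action processes have the same law. Yet an action has twice the effect in Model 2. No amount of demonstration data tells a planner which effect is right.

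**Three frames do not suffice in Theorem 1.** Take scalar frames without actions. Let $s_0\sim\mathcal N(0,1)$, $c_1\mid s_0\sim\mathcal N(\beta s_0,P)$, $s_t=As_{t-1}+c_t+\mathcal N(0,\sigma^2)$ and $c_{t+1}=\Phi c_t+\mathcal N(0,N)$. By Gaussian conditioning, the three-frame law is determined by
$$
A+\beta,\quad P+\sigma^2,\quad A(A+\beta)+\Phi\beta,\quad A+\frac{\Phi P}{P+\sigma^2},\quad N+\sigma^2+\frac{\Phi^2P\sigma^2}{P+\sigma^2}.
$$
These equal $(1,2,\frac12,\frac14,\frac{17}8)$ for both
$$
(A,\beta,P,\sigma^2,\Phi,N)=(0,1,1,1,\tfrac12,1)\quad\text{and}\quad(-\tfrac14,\tfrac54,\tfrac53,\tfrac13,\tfrac35,\tfrac{203}{120}).
$$
In both models $\mathbb E[s_2\mid s_0,s_1]=(s_0+s_1)/4$. The normalized beliefs therefore run over all translates of a Gaussian, and both models are admissible. They are comparable by Lemma 1, and the first has full closure by Corollary 1(a). Their noise variances differ, so they are not isomorphic.

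## 6 Conclusions

A spectral ratio that is independent of the context does not make the context irrelevant or unidentifiable. Four frames also carry information that passes from departures to arrivals. In linear systems this information spreads exactly along the controllable directions, once the input matrix is corrected for what the expert knows.

# Appendix

## A Discussions and Limitations

**Q1: Is full closure always necessary?** No. A strictly monotone, nonaffine scalar plant without actions has trivial closure, yet Theorem 2 identifies it among wind models. Necessity is proved for linear plants, and it concerns identification for *every* admissible wind. The counterexamples use a wind tuned to the hidden mode.

**Q2: What is not covered?** We do not treat noncomparable pairs of models outside the linear Gaussian class. Positivity of $p$ excludes deterministic experts. Our results concern population laws and give no estimation rates. Finally, wind in a physics simulator need not be exactly additive, so Proposition 1 does not contradict the numerical values of $k$ reported by Feng et al.

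## B Theory

### B.1 Proofs of Proposition 1 and Lemma 1

For Proposition 1, every factor of $p(y\mid x,c)$ that depends only on $(y,c)$ or only on $(x,c)$ cancels from $k$. This removes $\pi$ and $\mathcal R$. Of the Gaussian density, only $\exp(s^\top\Sigma^{-1}F(x,c))$ remains, which gives the formula. ∎

For Lemma 1, linear maps on finite-dimensional spaces are bounded. In the Gaussian case, suppose $\Delta=\hat\Sigma-\Sigma\succeq0$. Take state marginals in $L_xb_{w,x}=\hat L_x\hat b_{w,x}$ and cancel $\mathcal N(0,\Sigma)$ by Fourier transform:
$$
F(x,\cdot)_\#b_{w,x}=\big(\hat F(x,\cdot)_\#\hat b_{w,x}\big)*\mathcal N(0,\Delta).\tag{5}
$$
This extends to linear combinations over $w$. Injective Borel maps preserve total variation, and convolution does not increase it. Hence $\hat b_{w,x}\mapsto b_{w,x}$ is a contraction. The other sign is symmetric. ∎

### B.2 Proof of Theorem 1

**Step 1: Intertwining.** Name the two context spaces $\mathcal U_1,\mathcal U_2$ so that the bounded maps of Assumption 2 go from the first to the second. The space $\mathcal C$ may be either one. In Steps 1–4 we omit hats, and regard $p(y\mid x,\cdot)$, $k$, $\alpha$ and $\delta$ as functions on the disjoint union $\mathcal U=\mathcal U_1\sqcup\mathcal U_2$.

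By completeness and Hahn–Banach, the beliefs span dense subspaces. The belief maps therefore extend to bounded operators
$$
S_x:L^1(\mathcal U_1)\to L^1(\mathcal U_2)
$$
with dense range and $L_xS_x=L_x$. In particular, $S_x$ is injective and preserves integrals.

The four-frame density is $(L_yQD_{x,y}b_{w,x})(z)$. So for $b=b_{w,x}$ on $\mathcal U_1$,
$$
L_yS_yQD_{x,y}b=L_yQD_{x,y}b=L_yQD_{x,y}S_xb.
$$
Injectivity of $L_y$ and density give
$$
S_yQD_{x,y}=QD_{x,y}S_x\qquad\text{for all }x,y.\tag{6}
$$

**Step 2: Multipliers.** For measurable $\varphi:\mathcal U\to(0,\infty)$, write $x\xrightarrow{\varphi}x'$ if
$$
S_{x'}(\varphi\mu)=\varphi\,S_x\mu\qquad\text{whenever }\mu,\varphi\mu\in L^1(\mathcal U_1).
$$
An arrow can be reversed by inverting its label. Consecutive arrows with labels $\varphi,\psi$ compose to one with label $\psi\varphi$. Indeed, the composed identity is immediate for $\mu$ supported on $\{\varphi,\psi\le n\}$. It follows in general by truncation, continuity and passage to an almost everywhere convergent subsequence.

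Let $\mathcal H_x$ consist of the measurable $E\subset\mathcal U$ such that $S_x(1_E\mu)=1_ES_x\mu$ for all $\mu$. It contains the null sets and is closed under complements, finite intersections and increasing unions. It is therefore a $\sigma$-algebra. We claim that
$$
x\xrightarrow{\varphi}x\quad\Longleftrightarrow\quad\varphi\text{ is }\mathcal H_x\text{-measurable}.\tag{7}
$$
The implication from right to left follows by approximation with simple functions. For the converse, put $q=1/(1+\varphi)$. Applying the arrow to $q\mu$ gives $S_x\mu=(1+\varphi)S_x(q\mu)$. Thus $S_x$ commutes with multiplication by the bounded function $q$, and hence by polynomials in $q$. By Weierstrass approximation and bounded convergence, it commutes with each $1_{\{q>t\}}$. This proves (7).

**Step 3: Departures.** Let $\delta=\delta^z_{x,x'}$. Since $D_{x',z}(\delta\mu)=D_{x,z}\mu$, equation (6) gives
$$
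QD_{x',z}S_{x'}(\delta\mu)=QD_{x,z}S_x\mu.
$$
Cancel $Q$ and divide by $p(z\mid x',\cdot)$ to obtain $x\xrightarrow{\delta}x'$.

Conjugating by this arrow turns a loop at $x$ into a loop at $x'$ with the same label. By (7), $\mathcal H_x=\mathcal H$ does not depend on $x$. Every spectral ratio has the form $\delta^z_{x,x'}/\delta^{z'}_{x,x'}$, so it labels a loop and is $\mathcal H$-measurable.

**Step 4: Arrivals.** Let $\mathcal G=\{E\cap\mathcal C:E\in\mathcal H\}$. We show that $\mathcal G$ obeys (2).

Suppose the restriction of $\delta=\delta^z_{x,x'}$ to $\mathcal C$ is $\mathcal G$-measurable. Extend that restriction to a positive $\mathcal H$-measurable function $\varphi$ on $\mathcal U$, and set $\rho=\delta/\varphi$. Then $x\xrightarrow{\rho}x'$, and $\rho=1$ on $\mathcal C$. In fact $\rho=1$ almost everywhere on $\mathcal U$:

- If $\mathcal C=\mathcal U_1$, then $S_{x'}\mu=\rho S_x\mu$ for all $\mu$. Take $\mu=b_{w,x}$ and integrate. The function $\rho-1$ is integrable with integral zero against every belief $S_xb_{w,x}$ of the other model, so completeness applies.
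- If $\mathcal C=\mathcal U_2$, then $S_{x'}(\rho\mu)=S_x\mu$. Hence $\int\rho\mu=\int\mu$ whenever $\mu,\rho\mu\in L^1$, which forces $\rho=1$.

Thus $S_x=S_{x'}$. For $\alpha=\alpha^w_{x,x'}$ we have $D_{w,x'}(\alpha\mu)=D_{w,x}\mu$, so (6) gives
$$
QD_{w,x'}S_w(\alpha\mu)=S_{x'}QD_{w,x}\mu=S_xQD_{w,x}\mu=QD_{w,x}S_w\mu.
$$
Cancelling as before yields $w\xrightarrow{\alpha}w$. By (7), $\alpha$ is $\mathcal H$-measurable. Hence $\mathcal G$ obeys (2), and $\mathcal G\supseteq\mathcal G^*$.

**Step 5: The relabeling.** Since $\mathcal G^*$ is full and $\mathcal C$ is standard Borel, the identity of $\mathcal C$ extends to an $\mathcal H$-measurable map $\mathcal U\to\mathcal C$. Let $\gamma$ be its restriction to $\hat{\mathcal C}$. Each $S_x$ preserves integrals over sets in $\mathcal H$.

If $\mathcal C=\mathcal U_2$, this says that $S_x=\gamma_\#$. If $\mathcal C=\mathcal U_1$, it says that $\gamma_\#S_x=I$. Then $\|S_x\mu\|\ge\|\mu\|$, so the dense range of $S_x$ is closed and $S_x^{-1}=\gamma_\#$. In both cases $T=\gamma_\#:L^1(\hat{\mathcal C})\to L^1(\mathcal C)$ is injective, has dense range, and satisfies
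$$
T\hat b_{w,x}=b_{w,x},\qquad T\hat Q\hat D_{x,y}=QD_{x,y}T.\tag{8}
$$

Fix a positive probability density $\nu$ on $\hat{\mathcal C}$ and a Borel embedding $\psi:\hat{\mathcal C}\to[0,1]$. The functions $\psi\nu$ and $\mathbb E_\nu[\psi\mid\gamma]\,\nu$ have the same image under $T$, so they are equal. Thus $\gamma$ has a measurable left inverse $h$ almost everywhere. Dense range forces $T\nu>0$ almost everywhere. So $\gamma$ and $h$ are inverse bijections up to null sets, and they preserve null sets.

Integrating the second identity in (8) gives $\hat p(y\mid x,\cdot)=p(y\mid x,\gamma(\cdot))$ almost everywhere. Hence $T\hat D_{x,y}=D_{x,y}T$. Since $\hat D_{x,y}$ has dense range, $T\hat Q=QT$. Finally,
$$
QD_{w,x}m_w=T\hat b_{w,x}=QD_{w,x}T\hat m_w,
$$
and injectivity gives $m_w=T\hat m_w$. ∎

### B.3 Proof of Corollary 1

(a) Departure ratios are constant, so all arrival ratios are $\mathcal G^*$-measurable. Fix $w,y_0$ and a positive density $\nu_0$. Let $\nu$ be the probability density proportional to $p(y_0\mid w,\cdot)\nu_0$. If $\mathcal G^*$ is not full, there is a bounded $\psi\ne0$ with $\mathbb E_\nu[\psi\mid\mathcal G^*]=0$. Then $L_w(\psi\nu_0)(y)\propto\mathbb E_\nu[\alpha^w_{y,y_0}\psi]=0$ for every $y$, contradicting injectivity.

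(b) The frames $(s,a,r)$ and $(s,a,r')$, with $r\ne r'$, have departure ratio $1$. Their log arrival ratio is an affine function of $R(s,a,c)$ with nonzero slope. Countably many Borel functions that separate points generate the Borel $\sigma$-algebra.

(c) Up to additive constants, $\log\delta=-c^\top\Sigma^{-1}(f(x)-f(x'))$ and $\log\alpha=c^\top\Sigma^{-1}(s-s')$. By (2), the subspace
$$
V^*=\{v:\ c\mapsto c^\top\Sigma^{-1}v\text{ is }\mathcal G^*\text{-measurable}\}\tag{9}
$$
satisfies the stated implication. Hence $V^*=\mathbb R^d$. ∎

### B.4 Proof of Theorem 2

**A Gaussian identity.** Let $\Delta\succeq0$, and put
$$
\Gamma=\Delta\Sigma^{-1},\qquad\Theta=(I+\Delta H)^{-1},\qquad V=\operatorname{range}\Delta.
$$
Since $\Theta\Delta=\Delta\Theta^\top$, the matrix $\Theta$ maps $V$ onto itself. Completing the square gives
$$
e^{c^\top v-c^\top Hc/2}\,\mathcal N(dc;n,\Delta)\ \propto\ \mathcal N\big(dc;\Theta(n+\Delta v),\Theta\Delta\big).\tag{10}
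$$
The gradient in $v$ of the log mass of the left side is the mean of the right side. So the only term of that log mass coupling $n$ and $v$ is $v^\top\Theta n$.

Let $\tau_v$ denote translation by $v$. Let $\mathsf P$ send the density of $Z$ to that of $\Theta Z+\mathcal N(0,\Theta\Delta)$. By Fourier transform, $\mathsf P$ is injective.

Suppose $S_x$ is convolution with $\mathcal N(g(x),\Delta)$, and
$$
\hat p(y\mid x,\hat c)=\int p(y\mid x,c)\,\mathcal N(dc;\hat c+g(x),\Delta).\tag{11}
$$
Write $e=g-\Gamma f$. Equations (4) and (10) give $D_{x,y}S_x=\mathsf P\tau_{e(x)+\Gamma\xi(y)}\hat D_{x,y}$. Since $\hat D_{x,y}$ has dense range,
$$
S_y\hat Q\hat D_{x,y}=QD_{x,y}S_x
\quad\Longleftrightarrow\quad
S_y\hat Q=Q\mathsf P\tau_{e(x)+\Gamma\xi(y)}.\tag{12}
$$

**Part (i), ordered covariances.** Name the models so that $\Delta=\hat\Sigma-\Sigma\succeq0$. We show that they are isomorphic if $\Delta=0$, and that *both* have a hidden mode otherwise.

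By (5), the belief map $S_x$ is convolution with $\mathcal N(g(x),\Delta)$, where $g=\hat f-f$. Equation (6), which did not use the closure, is the left side of (12). Integrating it gives (11). Hence the right side of (12) holds. Its left member does not involve $x$, and $Q\mathsf P$ is injective, so $e(x)=e_0$ is constant.

If $\Delta=0$, then $S_x=\tau_{e_0}$ for all $x$. The last paragraph of Step 5 gives an isomorphism.

Now let $\Delta\ne0$. Put $y_0=(0,\kappa(0))$ and $\mathsf W=Q\mathsf P\tau_{e_0}$. Comparing (12) at $y$ and $y_0$ gives
$$
\tau_{\Gamma(f(y)-f(y_0))}\mathsf W=\mathsf W\tau_{\Gamma\xi(y)}.
$$
Since $\xi$ is onto, for each $v\in V$ there is a $v'\in V$ with $\tau_{v'}\mathsf W=\mathsf W\tau_v$. It is unique, because no probability density is invariant under a nonzero translation. The map $\Lambda:v\mapsto v'$ is additive and has a closed graph, so it is linear. It is injective because $\mathsf W$ is. Therefore
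$$
\Gamma f=\Lambda\Gamma\xi+\text{const},
$$
which is a hidden mode when written in a basis of $V$.

For the other model, $e=e_0$ gives $\hat\Sigma^{-1}\hat f=\Sigma^{-1}f+\text{const}$. Comparing the terms coupling $\hat c$ and $y$ in the logarithm of (11) gives $\hat\Sigma^{-1}\hat\xi=\Theta^\top\Sigma^{-1}\xi+\text{const}$. Multiply both identities by $\Delta$ and put $\hat\Gamma=\Delta\hat\Sigma^{-1}$. We obtain
$$
\hat\Gamma\hat f=\Lambda\Theta^{-1}\hat\Gamma\hat\xi+\text{const},
$$
which is again a hidden mode.

**Part (i), linear Gaussian models.** Let the unhatted model have no hidden mode. Write it as $x_t=Mx_{t-1}+Cc_t+\mathcal N(0,\Psi)$. The state block of $C$ is $I$, and the state block of $\Psi$ is $\Sigma$. From (3) and (4),
$$
\xi(Mx)=f(x),\qquad C^\top\Psi^{-1}x=\Sigma^{-1}\xi(x),\qquad C^\top\Psi^{-1}C=H.
$$
Let $c_2\mid x_0,x_1\sim\mathcal N(n,P)$, and use hats for the competitor. Injectivity of $Q,\hat Q$ makes $\Phi,\hat\Phi$ invertible. For fixed $x_1$, the mean $n$ ranges over all of $\mathbb R^d$, and so does $\hat n$. Otherwise a nonzero affine function of the context would violate completeness.

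Equality of the conditional laws of $x_2$ gives
$$
Mx_1+Cn=\hat Mx_1+\hat C\hat n,\qquad Y:=\Psi+CPC^\top=\hat\Psi+\hat C\hat P\hat C^\top.
$$
Varying $x_0$ shows that $C$ and $\hat C$ have the same range. Their state blocks are both $I$, so $\hat C=C$. Thus $\hat M=M+CG$ and $\hat n=n-Gx_1$ for some matrix $G$.

Let $j=x_2-Mx_1-Cn$, the innovation common to both models. Then $\mathbb E[c_3\mid x_{0:2}]=\Phi(n+PC^\top Y^{-1}j)$. Equality of the conditional means of $x_3$ reads
$$
\hat\Phi(n-Gx_1+\hat PC^\top Y^{-1}j)=\Phi(n+PC^\top Y^{-1}j)-G(j+Mx_1+Cn).
$$
The variables $n,x_1,j$ vary freely, so
$$
\hat\Phi=\Phi-GC,\qquad\hat\Phi G=GM,\qquad G=(\Phi P-\hat\Phi\hat P)C^\top Y^{-1}.\tag{13}
$$
Since $C^\top Y^{-1}=(I+HP)^{-1}C^\top\Psi^{-1}$, the last identity gives $Gx=U'\xi(x)$ for some matrix $U'$. The middle identity becomes $U'f=\hat\Phi U'\xi$. As $\xi$ is onto, $\hat\Phi$ preserves the range of $U'$, and it is invertible there. A nonzero $U'$ would therefore give a hidden mode.

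Hence $G=0$. By (13), $\hat\Phi=\Phi$ and $\hat P=P$. It follows that $\hat\Psi=\Psi$, so $\hat\Sigma=\Sigma$ and the ordered case applies.

**Part (ii).** Let $Uf=\Lambda U\xi+u$. For $t>0$, set
$$
\Delta=t\,\Sigma U^\top U\Sigma,\qquad g=\Gamma f,\qquad\hat\Sigma=\Sigma+\Delta,\qquad\hat f=\hat\Sigma\Sigma^{-1}f,
$$
and define $\hat p$ by (11).

We first check that $\hat p$ has the form (3). Substitute $c=\hat c+g(x)+\omega$, with $\omega\sim\mathcal N(0,\Delta)$. Then $s=\hat f(x)+\hat c+(\omega+\epsilon)$. Write $\omega=\Delta\hat\Sigma^{-1}(\omega+\epsilon)+\omega'$, where $\omega'$ is independent of $\omega+\epsilon$. Since $g=\Delta\hat\Sigma^{-1}\hat f$, the previous frame cancels from the action:
$$
a=\kappa(s)+J\Delta\hat\Sigma^{-1}s+J\Sigma\hat\Sigma^{-1}\hat c+(J\omega'+\zeta).
$$

Choose an invertible $\hat\Phi$ with $\hat\Phi\Sigma U^\top=\Sigma U^\top\Lambda$. Then $\Gamma f=\hat\Phi\Gamma\xi+u'$, where $u'=t\Sigma U^\top u$. Define
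$$
\hat Q(\hat c,\cdot)=\mathcal N(\hat\Phi\hat c-u',\hat N),\qquad Q(c,\cdot)=\mathcal N(\Phi c,N),
$$
$$
\Phi=\hat\Phi\Theta^{-1},\qquad N=\hat N+\Delta-\Phi\Theta\Delta\Phi^\top,
$$
with $\hat N\succ0$ large enough that $N\succ0$. Both operators on the right side of (12) are then given by the kernel
$$
\hat c\mapsto\mathcal N\big(\hat\Phi(\hat c+\Gamma\xi(y)),\ \hat N+\Delta\big).
$$
So the intertwining on the left side of (12) holds.

Given $\hat m$, set $m_w=S_w\hat m_w$. By induction, after any history ending in $x$, the unnormalized beliefs of the two models are related by $S_x$. They have equal integrals, so all trajectory densities agree. If $\hat m$ is stationary, so is $m$, since $\int b_{w,x}\,dw=S_x\int\hat b_{w,x}\,dw=m_x$.

It remains to arrange admissibility. The operators $Q,\hat Q,L_x,\hat L_x$ are injective by Fourier transform, using state marginals for the last two. Take $x_0$ standard Gaussian and $\hat c_1\mid x_0\sim\mathcal N(s_0+\hat\Sigma^{-1}\hat f(x_0),I)$. By (10), the posterior mean of $\hat c_1$ given $(x_0,x_1)$ is
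$$
(I+\hat H)^{-1}\big(s_0+\hat\Sigma^{-1}\hat\xi(x_1)\big).
$$
As $x_0$ varies, the normalized beliefs of each model thus run over all translates of a nondegenerate Gaussian. Such a family is complete, by uniqueness of the Laplace transform. The models are not isomorphic, because $\hat\Sigma\ne\Sigma$. ∎

### B.5 Proof of Theorem 3

The pair $(\xi,\tilde a)$, with $\tilde a=a-Ks$, is a linear coordinate system on frames. In these coordinates
$$
f=A_*\xi+B_*\tilde a.\tag{14}
$$
In particular, $[A_*\ B_*]$ has rank $d$.

**(a) ⇒ (b) ⇒ (c).** Apply (2) and (4) to the frames $x$ and $0$. With $V^*$ as in (9), we find that $f(x)\in V^*$ implies $\xi(x)\in V^*$. By (14) and induction on $n$, the space $V^*$ contains every state that $(A_*,B_*)$ can steer to zero in $n$ steps. Under (a), every state can be so steered in $d$ steps. This gives (b), and Theorem 1 gives (c).

**(a) holds exactly when there is no hidden mode.** By (14), a hidden mode satisfies $UA_*=\Lambda U$, $UB_*=0$ and $u=0$. It therefore annihilates the matrix in (a). Conversely, if (a) fails, let the rows of $U$ be a basis of the left kernel of that matrix. Then $UB_*=0$, and $UA_*=\Lambda U$ for some $\Lambda$ by Cayley–Hamilton. Since $U[A_*\ B_*]$ has full row rank, $\Lambda$ is invertible.

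Theorem 2(i) now gives (a) ⇒ (d). If (a) fails, the two models constructed for Theorem 2(ii) are linear Gaussian, and they are comparable by Lemma 1. So (c) and (d) both fail, for every window length.

**Stationarity.** Suppose (a) fails and $A_*$ is stable. Then $\Lambda$ is stable, and $\hat\Phi$ can be chosen stable and independent of $t$. As $t\to0$, we have $\Phi\to\hat\Phi$, and the competitor's closed-loop matrix tends to $A_*$. Fix $t>0$ small enough that both are stable.

Take $\hat N=nI$, and let $\hat m$ be the stationary law, with $\hat c_1\mid x_0\sim\mathcal N(\beta x_0,P_0)$. Then $P_0\succeq nI$. Also $\|\beta\|=O(\sqrt n)$, because $\operatorname{Var}\hat c_1=O(n)$ and $\operatorname{Var}x_0\succeq\hat\Psi$. The coefficient of $x_0$ in $\mathbb E[\hat c_1\mid x_0,x_1]$ is
$$
(P_0^{-1}+\hat H)^{-1}\big(P_0^{-1}\beta-\Sigma^{-1}[A\ B]\big)\ \longrightarrow\ -\hat H^{-1}\Sigma^{-1}[A\ B]\qquad(n\to\infty).
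$$
The limit has rank $d$. For large $n$, the normalized beliefs of both models therefore run over all translates of a Gaussian, so both models are admissible. By Appendix B.4 they are both stationary and have the same trajectory law. ∎
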